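# GENERIC SOLVABILITY OF MINIMIZATION PROBLEMS WITH TWO SYMMETRIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generic objective function invariant under one continuous involution is known to attain its infimum. We ask what happens when a second involution is imposed. We consider lower semicontinuous and continuous functions which are bounded from below, with the metric of uniform convergence. For a separable real Banach space we show that generic existence holds for every pair of bounded linear involutions if and only if the space is indecomposable. Every separable decomposable space, for example $\ell_2$, carries two arbitrarily close linear involutions such that all invariant continuous objective functions outside a $\sigma$-porous set have no local minimizer. For nonlinear involutions and continuous objective functions, generic existence holds on the line and can fail in the plane.

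2020 *Mathematics Subject Classification.* 49J27, 90C31, 46B20, 47A16.

*Key words and phrases.* Generic element, indecomposable Banach space, involution, porous set.

## 1. Introduction

Let $X$ be a real Banach space with the norm metric $\rho$. We write $\mathcal M_l$ for the space of lower semicontinuous functions $f:X\to R^1$ with a finite infimum, and $\mathcal M_c$ for its subspace of continuous functions. Both are complete in the metric
$$d(f,g)=\min\{1,\ \sup_{x\in X}|f(x)-g(x)|\}.$$
A property is generic if it holds on a dense $G_\delta$ set. It is well known that the problem
$$f(x)\to\min,\quad x\in X,$$
is generically well-posed, and that the exceptional set is even $\sigma$-porous [2, 5, 12].

Zaslavski [16, 17] showed that generic well-posedness survives when a symmetry is imposed. Let $T$ be any continuous involution of a complete metric space, so that $T^2=I$. Then a generic $T$-invariant function in $\mathcal M_l$, or in $\mathcal M_c$, has a stable set of minimizers of the form $\{x,Tx\}$ [17, Theorem 3.3]. A porosity version appears in [18].

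Since nothing is required of $T$ beyond continuity, it is natural to ask: *does generic existence survive a second involution?* For continuous involutions $S,T$ of $X$, let $\mathcal M_l(S,T)$ and $\mathcal M_c(S,T)$ be the closed subsets of $\mathcal M_l$ and $\mathcal M_c$ defined by
$$f\circ S=f\circ T=f.$$

For linear involutions the answer depends on the structure of the space. Let $T$ be a bounded linear involution, with eigenspaces $X_\pm=\ker(T\mp I)$.

- If $X_+$ or $X_-$ is finite-dimensional, then for every bounded linear involution $S$, and in both classes, the problem is well-posed modulo the symmetries outside a $\sigma$-porous set (Theorem 3.1).
- If both eigenspaces are infinite-dimensional and $X$ is separable, there is a linear involution $S$, differing from $T$ by an arbitrarily small compact operator, such that the functions in $\mathcal M_c(S,T)$ which have even a local minimizer form a $\sigma$-porous set (Theorem 4.1).
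- If both eigenspaces are infinite-dimensional, then, without separability, a perturbation of the same kind gives generic nonexistence in a nonempty open subset of $\mathcal M_l(S,T)$ (Theorem 4.2).

These results yield a variational characterization of indecomposable Banach spaces (Corollary 4.4). Linearity is essential in the first of them: a reflection and a real-analytic involution of $R^2$ can produce generic nonexistence in $\mathcal M_c(S,T)$ (Theorem 6.1). We do not treat the epigraphical topologies which are also studied in [17].

We know of no earlier study of this question. Invariant versions of Ekeland's principle for compact groups of linear isometries are given in [7], and invariant minimizers of convex functions under amenable groups are studied in [14]. In our counterexamples the group generated by $S$ and $T$ is not equicontinuous. Kenderov and Revalski [13] characterized, through the Banach–Mazur game, the completely regular spaces on which a generic bounded continuous function attains its infimum. Their criterion applies to the quotient of $X$ determined by the invariant continuous functions, but it does not say which quotients occur.

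Our constructions borrow several ideas. Rotations of rapidly increasing finite orders go back to Edelstein [6]. They were used for linear operators by Augé [1], following Hájek and Smith [11], and we follow [1] in placing them on a biorthogonal system. The quadratic invariants in Section 5 are modeled on the Lorentz form preserved by the parabolic isometries associated with Edelstein's example [3, Section 11.1]. The planar example is a symmetric version of the densely branching foliations of Haefliger and Reeb [10]; see also [4].

## 2. A variational principle

In this section $S,T$ are continuous involutions of $X$, $G$ is the group they generate, and $\mathcal A$ is either $\mathcal M_l(S,T)$ or $\mathcal M_c(S,T)$. "Invariant" means $G$-invariant. The arguments of this section adapt those of [5, 12, 17].

We write $B(x,r)$ for the closed ball, $1_K$ for the characteristic function of $K$, $t^+=\max\{t,0\}$, and $\inf(f)=\inf_Xf$. The infimum over the empty set is $\infty$.

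A set $\mathcal E\subset\mathcal A$ is *porous* if there is $\alpha>0$ such that every closed ball in $\mathcal A$ of radius $r\le1$ contains a closed ball of radius $\alpha r$ disjoint from $\mathcal E$. A countable union of porous sets is *$\sigma$-porous*. Such a set is of the first category.

A *bump* is a function $\phi:X\to[0,1]$ with $-\phi\in\mathcal A$. The following lemma will be used for both existence and nonexistence.

**Lemma 2.1.** *Let $\mathcal E\subset\mathcal A$. Suppose that for each $f\in\mathcal A$ and $\delta>0$ there are a bump $\phi$, a point $y$ and a set $K\subset X$ such that*
$$\phi(y)=1,\qquad \phi=0\text{ on }K,\qquad f(y)\le\inf_Kf+\delta,$$
*and no $g\in\mathcal E$ satisfies $g(y)<\inf_Kg$. Then $\mathcal E$ is porous.*

*Proof.* Given $f$ and $r\in(0,1]$, take $\delta=r/8$ and put $\bar f=f-(r/2)\phi\in\mathcal A$. If $d(g,\bar f)\le r/8$, then $d(g,f)\le r$ and
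$$g(y)\le f(y)-3r/8\le\inf_Kf-r/4,\qquad \inf_Kg\ge\inf_Kf-r/8.$$
Hence $g(y)<\inf_Kg$ and $g\notin\mathcal E$. Lemma 2.1 is proved. □

For $f\in\mathcal A$, we call the minimization problem *well-posed modulo $G$* if there is $x_f\in X$ with the following properties.

(1) The set of minimizers of $f$ is $\overline{Gx_f}$.

(2) For each $\epsilon>0$ there is $\delta>0$ such that, if $g\in\mathcal M_l$, $d(f,g)\le\delta$ and $g(z)\le\inf(g)+\delta$, then
$$|g(z)-f(x_f)|\le\epsilon,\qquad \rho(x_f,Gz)\le\epsilon.$$

When $S=T$, this is equivalent to the notion used in [17, Theorem 3.3].

For a natural number $n$, an invariant set $W$ is *$n$-thin* if $W\subset GB(0,R)$ for some $R>0$ and
$$\rho(y,Gz)<2^{-n}\quad\text{for all }y\in W\cap B(0,n),\ z\in W.\tag{2.1}$$
An invariant subset of an $n$-thin set is $n$-thin. We use the following hypothesis.

(P) For each $f\in\mathcal A$, $\delta>0$ and $n\ge1$ there are a point $y$ and a bump $\phi$ such that $f(y)\le\inf(f)+\delta$, $\phi(y)=1$, and $\{\phi>0\}$ is $n$-thin.

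**Theorem 2.2.** *If (P) holds, then the minimization problem is well-posed modulo $G$ for all $f\in\mathcal A$ outside a $\sigma$-porous set.*

*Proof.* Let $\mathcal E_n$ consist of those $g\in\mathcal A$ for which none of the sets $\{g\le\inf(g)+\eta\}$, $\eta>0$, is $n$-thin. By (P) and Lemma 2.1 with $K=\{\phi=0\}$, the set $\mathcal E_n$ is porous.

Let $f\notin\bigcup_n\mathcal E_n$. Choose $\eta_n\downarrow0$ so that
$$W_n=\{f\le\inf(f)+\eta_n\}$$
is $n$-thin. Take $R$ with $W_1\subset GB(0,R)$ and an integer $m\ge R+1$. The nonempty invariant set $W_m\subset W_1$ contains a point $y_m\in B(0,R)$. Applying (2.1) with $z\in W_{n+1}$, we choose inductively
$$y_{n+1}\in W_{n+1},\qquad \|y_{n+1}-y_n\|<2^{-n},\qquad n\ge m.$$
The induction continues because $\|y_n\|\le R+1\le n$. By lower semicontinuity, $x_f=\lim y_n$ is a minimizer, and so is every point of $\overline{Gx_f}$. For any minimizer $y$, (2.1) gives $\rho(y,Gx_f)=0$. Thus (1) holds.

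Given $\epsilon>0$, choose $n\ge\|x_f\|$ with $2^{-n}\le\epsilon$ and put $\delta=\min\{1,\epsilon,\eta_n\}/3$. For $g,z$ as in (2), we have $|g(z)-f(x_f)|\le2\delta$ and $f(z)\le\inf(f)+3\delta$. Hence $z\in W_n$, and (2.1) gives $\rho(x_f,Gz)\le\epsilon$. Theorem 2.2 is proved. □

We shall also use the following algebraic fact. Every element of $G$ has the form $(ST)^k$ or $(ST)^kT$. Hence the map $C=(ST)^2$ generates a normal subgroup of index at most four, and
$$TCT=C^{-1}.\tag{2.2}$$

## 3. The first result

**Theorem 3.1.** *Let $S,T$ be bounded linear involutions of $X$, and suppose that $\ker(T-I)$ or $\ker(T+I)$ is finite-dimensional. Then, in each of the spaces $\mathcal M_l(S,T)$ and $\mathcal M_c(S,T)$, the minimization problem is well-posed modulo $G$ outside a $\sigma$-porous set.*

The proof needs one fact from linear algebra.

**Lemma 3.2.** *Let $C$ be an invertible linear operator on a finite-dimensional real space $V$, with $\sup_{k\ge0}\|C^k\|=\infty$. Then there is a proper subspace $N$ with $CN=N$ such that $\|C^ky\|\to\infty$ as $k\to+\infty$, locally uniformly in $y\in V\setminus N$.*

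*Proof.* Consider the Jordan form of $\ell\mapsto\ell\circ C$ on the space of complex-valued real-linear functionals on $V$. Since the powers are unbounded, there is $\ell\ne0$ with $\ell\circ C=\lambda\ell$ such that either $|\lambda|>1$, or $|\lambda|=1$ and $\ell'\circ C=\lambda\ell'+\ell$ for some $\ell'$. In these two cases, respectively,
$$\ell(C^ky)=\lambda^k\ell(y),\qquad \ell'(C^ky)=\lambda^k\ell'(y)+k\lambda^{k-1}\ell(y).$$
Take $N=\ker\ell$. Lemma 3.2 is proved. □

*Proof of Theorem 3.1.* The operators $T$ and $STS$ are finite-rank perturbations of the same operator, either $I$ or $-I$. Therefore $C-I$ has finite rank, where $C=(STS)T$. We verify (P) in each class.

*Continuous functions.* Choose a closed subspace $Z\subset\ker(C-I)$, of finite codimension in $X$, which meets $(C-I)X$ only at zero. Write $X=V\oplus Z$ with $V\supset(C-I)X$. Then $V$ is finite-dimensional, $CV=V$, and $C=I$ on $Z$.

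Suppose first that $G$ is unbounded in the operator norm. By (2.2), the positive powers of $C$ are unbounded, so Lemma 3.2 applies to $C|_V$. The set
$$\Omega=X\setminus\big((N+Z)\cup T(N+Z)\big)$$
is open and dense. Since $C^{-k}=TC^kT$, each $x\in\Omega$ is the center of a ball $B(x,r_0)$ on which $\|C^ky\|\to\infty$ uniformly as $|k|\to\infty$. As $C$ generates a subgroup of finite index, the set
$$G_m=\{\gamma\in G:\ \gamma B(x,r_0)\cap B(0,m)\ne\emptyset\}$$
is finite for each $m$. If $G$ is bounded, put $\Omega=X$ and $r_0=1$, and define $G_m$ by the same formula.

Given $f,\delta,n$, choose $x\in\Omega$ with $f(x)\le\inf(f)+\delta$. In either case there is $r\in(0,r_0]$ such that $2r\|\gamma\|<2^{-n}$ for all $\gamma\in G_n$. Put
$$\phi(y)=\sup_{\gamma\in G}\big(1-r^{-1}\|\gamma^{-1}y-x\|\big)^+.$$
This function is invariant and $\phi(x)=1$. If $G$ is bounded, $\phi$ is Lipschitz. Otherwise it is, on each ball, a maximum of finitely many continuous functions. Thus $\phi$ is a bump, and $W=\{\phi>0\}\subset GB(x,r)$.

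Let $y\in W\cap B(0,n)$ and $z\in W$. Then $y\in\gamma B(x,r)$ for some $\gamma\in G_n$. This set has diameter less than $2^{-n}$ and meets $Gz$. Hence $W$ is $n$-thin, and (P) holds.

*Lower semicontinuous functions.* Call a nonempty closed invariant set *minimal* if each of its orbits is dense in it. We claim that every orbit closure $\overline{Gx}$ contains a minimal set.

The space $V_x=\operatorname{span}\{C^kx:k\in\mathbb Z\}$ is finite-dimensional. Suppose that the positive powers, or the negative powers, of $C|_{V_x}$ are bounded. Then the cluster points of the corresponding half-orbit of $x$ form a nonempty compact set $K$ with $CK=K$. The compact invariant set $GK\subset\overline{Gx}$ contains a minimal set by Zorn's lemma.

Otherwise Lemma 3.2 applies to both $C$ and $C^{-1}$ on $V_x$. No proper subspace $N\subset V_x$ with $CN=N$ contains $x$, so $\|C^kx\|\to\infty$ as $|k|\to\infty$. Then $Gx$ is closed and is itself minimal. The claim follows.

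Given $f$ and $\delta$, choose $x$ with $f(x)\le\inf(f)+\delta$, a minimal set $W\subset\overline{Gx}$, and $y\in W$. Lower semicontinuity gives $f(y)\le f(x)$. The function $1_W$ is a bump. Since all orbits in $W$ are dense in $W$, we have $W\subset GB(y,1)$, and $W$ is $n$-thin for every $n$. Thus (P) holds again, and Theorem 3.1 follows from Theorem 2.2. □

## 4. The second and third results

In the next two theorems $T$ is a bounded linear involution of $X$ whose eigenspaces $X_+$ and $X_-$ are both infinite-dimensional.

**Theorem 4.1.** *Suppose that $X$ is separable and $\dim X_+=\dim X_-=\infty$. For each $\epsilon>0$ there is a bounded linear involution $S$, with $S-T$ compact and $\|S-T\|\le\epsilon$, which has the following property. There is $\kappa>1$ such that every $f\in\mathcal M_c(S,T)$ outside a $\sigma$-porous set satisfies*
$$\inf_{B(z,\kappa r)}f<\inf_{B(z,r)}f\quad\text{for all }z\in X,\ r>0.\tag{4.1}$$
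*In particular, such a function has no local minimizer, and each of its minimizing sequences tends to infinity in norm.*

**Theorem 4.2.** *Suppose that $\dim X_+=\dim X_-=\infty$, with $X$ not necessarily separable. For each $\epsilon>0$ there are a bounded linear involution $S$, with $S-T$ compact and $\|S-T\|\le\epsilon$, and a nonempty open set $\mathcal U\subset\mathcal M_l(S,T)$, such that the functions in $\mathcal U$ which attain their infimum form a $\sigma$-porous subset of $\mathcal M_l(S,T)$.*

For separable $X$, the same $S$ works in both theorems. The set $\mathcal U$ cannot be the whole space, because every function close to $1_{X\setminus\{0\}}$ has its minimum at zero. Note also that solvable problems are always dense: as in [17, Lemma 5.2], one can replace $f$ by $\max\{f,f(x)\}$ with $f(x)$ close to $\inf(f)$.

**Corollary 4.3.** *Let $\mathcal M=\mathcal M_l$, or let $X$ be separable and $\mathcal M=\mathcal M_c$. For an arbitrary bounded linear involution $T$, the following are equivalent.*

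(a) *One of the spaces $\ker(T-I)$, $\ker(T+I)$ is finite-dimensional.*

(b) *For every bounded linear involution $S$, a generic $f\in\mathcal M(S,T)$ attains its infimum.*

(c) *For every bounded linear involution $S$, the minimization problem is well-posed modulo $G$ outside a $\sigma$-porous subset of $\mathcal M(S,T)$.*

*Proof.* Theorem 3.1 shows that (a) implies (c), and (c) clearly implies (b). If (a) fails, then (b) fails by Theorem 4.1 or 4.2 and Baire's theorem. □

A Banach space is *indecomposable* if it is not the direct sum of two closed infinite-dimensional subspaces. Separable infinite-dimensional examples were constructed by Gowers and Maurey [8]. Decompositions into two closed subspaces correspond exactly to bounded linear involutions, so we obtain the following.

**Corollary 4.4.** *A real Banach space is indecomposable if and only if, for every pair of bounded linear involutions $S,T$, a generic function in $\mathcal M_l(S,T)$ attains its infimum. For separable spaces the same holds with $\mathcal M_c(S,T)$.*

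## 5. Proofs of Theorems 4.1 and 4.2

Every infinite-dimensional Banach space has an infinite biorthogonal sequence $(x_i,x_i^*)$. By the theorem of Ovsepian and Pełczyński [15], in a separable space it can be chosen so that the $x_i$ have dense span and $\sup_i\|x_i\|\|x_i^*\|<\infty$.

Choose a biorthogonal sequence in $X_+$ and split its vectors into three sequences $(u_n)$, $(w_n)$, $(a_j)$. Choose another, with vectors $(b_j)$, in $X_-$. Extend the corresponding functionals $u_n^*,w_n^*,a_j^*,b_j^*$ by zero on the other eigenspace. Rescale the resulting biorthogonal system so that all functionals have norm one. If $X$ is separable, we make the choice so that
$$D=\operatorname{span}\{u_n,w_n,a_j,b_j\}\text{ is dense},\qquad \mu=\sup_n\|u_n\|<\infty.\tag{5.1}$$

Partition the natural numbers into infinite sets $N_1,N_2,\dots$. For $j\in N_n$, put
$$\lambda_j=2^j(\|a_j\|+\|b_j\|),\qquad e_j=a_j+\lambda_ju_n,\qquad e_j^*=a_j^*-2^j\lambda_jw_n^*.$$
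Then $\lambda_j\ge2^j$, and for each fixed $n$,
$$\lambda_j^{-1}e_j\to u_n,\qquad \lambda_j^{-1}b_j\to0\qquad(j\to\infty,\ j\in N_n).\tag{5.2}$$
The vectors $e_j,b_j$ and the functionals $e_j^*,b_j^*$ again form a biorthogonal system. Define
$$P_jx=e_j^*(x)e_j+b_j^*(x)b_j,\qquad J_jx=e_j^*(x)b_j-b_j^*(x)e_j.$$
Products of these operators with different indices vanish, and
$$P_j^2=P_j,\quad P_jJ_j=J_jP_j=J_j,\quad J_j^2=-P_j,\quad TJ_jT=-J_j.$$

Put $\epsilon_0=\epsilon/\|T\|$ and $k_0=1$. Inductively choose $k_j$ to be a multiple of $2k_{j-1}$ so large that $\theta_j=\pi/k_j$ satisfies
$$k_{j-1}\theta_j(\|P_j\|+\|J_j\|)\le2^{-j}\epsilon_0.\tag{5.3}$$
Let $L=\sum_j\theta_jJ_j$ and
$$A_t=\exp(tL)=I+\sum_j\big[(\cos t\theta_j-1)P_j+(\sin t\theta_j)J_j\big],\quad t\in R^1.\tag{5.4}$$
By (5.3), the $j$th term has norm at most $2^{-j}\epsilon_0|t|/k_{j-1}$. Define
$$S=A_1T.$$
Since $TA_tT=A_{-t}$, we have $S^2=I$. The operator $S-T$ is compact and has norm at most $\epsilon$. The group $G$ consists of the operators $A_k$ and $A_kT$, $k\in\mathbb Z$.

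Finally, define continuous quadratic forms
$$Q_n(x)=2u_n^*(x)w_n^*(x)-\sum_{j\in N_n}2^{-j}\big(a_j^*(x)^2+b_j^*(x)^2\big).\tag{5.5}$$

**Lemma 5.1.** *The vectors $u_n$ are fixed by $G$, the functions $w_n^*$ and $Q_n$ are invariant, and*
$$\|A_{k_j}-(I-2P_j)\|\to0\quad\text{as }j\to\infty.\tag{5.6}$$

*Proof.* Invariance under $T$ is immediate. Also $Lu_n=0$ and $w_n^*\circ L=0$. We have
$$u_n^*\circ L=-\sum_{j\in N_n}\theta_j\lambda_jb_j^*,$$
and, for $j\in N_n$,
$$a_j^*\circ L=-\theta_jb_j^*,\qquad b_j^*\circ L=\theta_j(a_j^*-2^j\lambda_jw_n^*).$$
Hence the derivative of $Q_n$ at $x$ in the direction $Lx$ is
$$-2w_n^*\sum_{j\in N_n}\theta_j\lambda_jb_j^*-2\sum_{j\in N_n}2^{-j}\theta_j\big[-a_j^*b_j^*+b_j^*(a_j^*-2^j\lambda_jw_n^*)\big]=0,$$
where all functionals are evaluated at $x$. Thus $Q_n\circ A_t=Q_n$.

Now put $t=k_j$ in (5.4). The terms with index $i<j$ vanish, since $k_j\theta_i\in2\pi\mathbb Z$. The term with index $j$ is $-2P_j$. A term with index $i>j$ has norm at most $2^{-i}\epsilon_0$, since $k_j\le k_{i-1}$. This gives (5.6). Lemma 5.1 is proved. □

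Call $n$ *free for $x$* if $u_n^*(x)=w_n^*(x)=0$ and $a_j^*(x)=b_j^*(x)=0$ for all $j\in N_n$. If $x\in D$, all but finitely many $n$ are free for $x$.

**Lemma 5.2.** *If $n$ is free for $x$, then*
$$f(x+tu_n)=f(x)\quad\text{for all }f\in\mathcal M_c(S,T),\ t\in R^1.$$

*Proof.* For $j\in N_n$, put
$$x_j=x+t\,2^{-j-1}\lambda_j^{-2}w_n.$$
Then $x_j\to x$, $e_j^*(x_j)=-t/(2\lambda_j)$ and $b_j^*(x_j)=0$. By (5.2),
$$(I-2P_j)x_j=x_j+t\lambda_j^{-1}e_j\to x+tu_n.$$
By (5.6), $A_{k_j}x_j\to x+tu_n$ as well. Pass to the limit in $f(A_{k_j}x_j)=f(x_j)$. Lemma 5.2 is proved. □

Lemma 5.2 lets us move an approximate minimizer out of a ball without changing the value of $f$. The forms $Q_n$ then let us lower $f$ at a nearby point while leaving it unchanged on that ball.

**Lemma 5.3.** *Suppose that (5.1) holds, and let $z\in D$, $r>0$. Put $K=B(z,r)$ and $K'=B(z,(2\mu+2)r)$. Then the set*
$$\mathcal E(z,r)=\{g\in\mathcal M_c(S,T):\ \inf_{K'}g=\inf_Kg\}$$
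*is porous.*

*Proof.* Given $f$ and $\delta$, choose $x\in D\cap K$ with $f(x)<\inf_Kf+\delta$. Choose $n$ free for both $x$ and $z$. By Lemma 5.1, the continuous function
$$h=(Q_n-2r|w_n^*|)^+$$
is invariant. Since $u_n^*(z)=0$, we have $|u_n^*|\le r$ on $K$. By (5.5), $h=0$ on $K$.

For $s>0$, put $y=x+2ru_n+sw_n$. Then $Q_n(y)=4rs$, so $h(y)=2rs>0$. By Lemma 5.2,
$$f(y)\to f(x+2ru_n)=f(x)\quad\text{as }s\to0.$$
Fix $s$ so small that $f(y)<\inf_Kf+\delta$ and $s\|w_n\|\le r$. Then $y\in K'$, so no $g\in\mathcal E(z,r)$ satisfies $g(y)<\inf_Kg$. Apply Lemma 2.1 with $\phi=\min\{1,h/h(y)\}$. Lemma 5.3 is proved. □

*Proof of Theorem 4.1.* Let $D_0\subset D$ be countable and dense. Let $\mathcal E$ be the union of the sets $\mathcal E(z',r')$ over $z'\in D_0$ and rational $r'>0$. By Lemma 5.3 it is $\sigma$-porous. Put $\kappa=6\mu+7$.

Given $z\in X$ and $r>0$, choose $z'\in D_0\cap B(z,r)$ and a rational $r'\in[2r,3r]$. Then
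$$B(z,r)\subset B(z',r'),\qquad B(z',(2\mu+2)r')\subset B(z,\kappa r).$$
Hence every $f\notin\mathcal E$ satisfies (4.1). Taking $r$ small in (4.1) shows that $z$ is not a local minimizer. Taking $z=0$ shows that a minimizing sequence has no bounded subsequence. Theorem 4.1 is proved. □

The rest of this section does not use (5.1).

**Lemma 5.4.** *There is a nonempty closed invariant set $F$ such that*
$$u_1^*(x)\ge0,\qquad x+u_1\in\overline{Gx}\qquad\text{for all }x\in F.$$

*Proof.* Put
$$v=-\sum_{j\in N_1}(2\lambda_j)^{-1}a_j,\qquad F=\overline{Gv}.$$
The series converges absolutely. Since $Tv=v$, the orbit $Gv$ consists of the points
$$A_kv=v+\sum_{j\in N_1}(2\lambda_j)^{-1}\big[(1-\cos k\theta_j)e_j-(\sin k\theta_j)b_j\big],\quad k\in\mathbb Z.$$
For $j\in N_1$, let $\beta_j(x)=1+2\lambda_je_j^*(x)$. Then
$$\beta_j(A_kv)=1-\cos k\theta_j,\qquad 2u_1^*(A_kv)=\sum_{j\in N_1}\beta_j(A_kv).$$
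Passing to limits, first with finite partial sums, we obtain for every $x\in F$
$$\beta_j(x)\ge0,\qquad \sum_{j\in N_1}\beta_j(x)\le2u_1^*(x),\qquad |b_j^*(x)|\le(2\lambda_j)^{-1}.$$
In particular, $u_1^*(x)\ge0$ and $\beta_j(x)\to0$. By (5.2), as $j\to\infty$ in $N_1$,
$$(I-2P_j)x=x+(1-\beta_j(x))\lambda_j^{-1}e_j-2b_j^*(x)b_j\to x+u_1.$$
By (5.6), $A_{k_j}x\to x+u_1$. Lemma 5.4 is proved. □

*Proof of Theorem 4.2.* By Lemma 5.4 and lower semicontinuity,
$$x+u_1\in F,\qquad f(x+u_1)\le f(x)\qquad(x\in F,\ f\in\mathcal M_l(S,T)).\tag{5.7}$$
For each natural number $m$ such that $K_m=F\cap B(0,m)$ is nonempty, put
$$\mathcal E_m=\{g\in\mathcal M_l(S,T):\ \inf_Fg=\inf_{K_m}g\}.$$
Since $G$ fixes $u_1$, the closed set $F+(m+1)u_1$ is invariant. Its characteristic function $\phi$ is therefore a bump. On this set $u_1^*\ge m+1$, so $\phi=0$ on $K_m$.

Given $f$ and $\delta$, choose $x\in K_m$ with $f(x)\le\inf_{K_m}f+\delta$, and put $y=x+(m+1)u_1$. Then $\phi(y)=1$, and (5.7) gives $y\in F$ and $f(y)\le f(x)$. By Lemma 2.1, $\mathcal E_m$ is porous.

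Let
$$\mathcal U=\{f\in\mathcal M_l(S,T):\ d(f,1_{X\setminus F})<1/2\}.$$
A function in $\mathcal U$ is less than $1/2$ on $F$ and greater than $1/2$ elsewhere. If it has a minimizer, that minimizer lies in some $K_m$, and the function belongs to $\mathcal E_m$. Theorem 4.2 is proved. □

## 6. The fourth result

By Theorem 3.1, two linear involutions of a finite-dimensional space always give generic well-posedness. This can fail when one of them is nonlinear.

**Theorem 6.1.** *Let $X=R^2$ and $T(x_1,x_2)=(x_1,-x_2)$. There is a real-analytic involution $S$ of $R^2$ such that the functions in $\mathcal M_c(S,T)$ which attain their infimum form a $\sigma$-porous set.*

We first construct the involutions on an abstract surface. Let $\Sigma$ be the countable set of finitely supported functions $\sigma:\mathbb Q\to\{-1,0,1\}$. For $s\in R^1$, let $\sigma|s$ agree with $\sigma$ at rationals $c\le s$ and vanish at rationals $c>s$. Put
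$$Y=\{(s,t,\sigma)\in R^2\times\Sigma:\ \sigma=\sigma|s\},$$
$$T_0(s,t,\sigma)=(s,-t,-\sigma),\qquad S_0(s,t,\sigma)=(s,1-t,-\sigma).$$
For $\sigma\in\Sigma$, define an injection $\Phi_\sigma:R^2\to Y$ by
$$\Phi_\sigma(s,t)=\Big(s,\ t+\sum_{c>s}\frac{\sigma(c)}{c-s},\ \sigma|s\Big).$$

**Lemma 6.2.** *The maps $\Phi_\sigma$ define a real-analytic structure on $Y$ in which $S_0$ and $T_0$ are analytic involutions. There is an analytic diffeomorphism of $Y$ onto $R^2$ which carries $T_0$ to $T$.*

*Proof.* Each point $(s,t,\sigma)\in Y$ equals $\Phi_\sigma(s,t)$, so the charts cover $Y$. Let $\sigma\ne\tau$, and let $c_0$ be the least rational at which they differ. Then $\Phi_\sigma(s,t)=\Phi_\tau(s',t')$ if and only if
$$s'=s<c_0,\qquad t'=t+\sum_{c\ge c_0}\frac{\sigma(c)-\tau(c)}{c-s}.\tag{6.1}$$
This transition map is analytic and has Jacobian one. Its graph is closed in $R^2\times R^2$, because the absolute value of the sum tends to infinity as $s\uparrow c_0$. Thus $Y$ is a Hausdorff, second countable, oriented analytic surface. It is not compact, since the continuous function $s$ is unbounded.

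Any finitely many charts share a point $(s,0,0)$ with $s$ sufficiently negative. Each chart is a plane, and any two distinct charts intersect in a half-plane. By van Kampen's theorem every finite union of charts is simply connected. Hence so is $Y$.

The formulas
$$T_0\Phi_\sigma(s,t)=\Phi_{-\sigma}(s,-t),\qquad S_0\Phi_\sigma(s,t)=\Phi_{-\sigma}(s,1-t)$$
show that both involutions are analytic and reverse orientation. The map $T_0$ fixes $(0,0,0)$.

By Grauert's theorem [9], a connected, second countable, Hausdorff real-analytic manifold embeds analytically in a Euclidean space. So $Y$ has an analytic Riemannian metric, which we average to make it $T_0$-invariant. Isothermal coordinates for an analytic metric are analytic. They make $Y$ a Riemann surface on which $T_0$ is antiholomorphic.

By the uniformization theorem, $Y$ is biholomorphic to the complex plane or the unit disc, and we may send $(0,0,0)$ to zero. Then $T_0$ becomes $\zeta\mapsto\omega\bar\zeta$ with $|\omega|=1$. After a rotation, $\omega=1$. In the case of the disc, compose with $\zeta\mapsto\zeta/\sqrt{1-|\zeta|^2}$, which commutes with conjugation. Lemma 6.2 is proved. □

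*Proof of Theorem 6.1.* By Lemma 6.2, we may identify $(Y,T_0)$ with $(R^2,T)$ and take $S=S_0$. It suffices to show that, for each nonempty compact set $K\subset Y$, the set
$$\mathcal E_K=\{g\in\mathcal M_c(S,T):\ \inf_Kg=\inf(g)\}$$
is porous.

For $c\in\mathbb Q$, define an invariant function on $Y$ by $h_c(s,t,\sigma)=|\sigma(c)|(s-c)$. In charts,
$$h_c(\Phi_\sigma(s,t))=|\sigma(c)|(s-c)^+.$$
Thus $h_c$ is continuous and nonnegative. Finitely many charts cover $K$, so $h_c=0$ on $K$ for all but finitely many $c$.

Given $f$ and $\delta$, let $(s,t,\sigma)$ minimize $f$ on $K$. Choose a rational $c>s$, close to $s$, such that $h_c=0$ on $K$ and
$$f(\Phi_\sigma(c,t))<\inf_Kf+\delta.$$
Since $\sigma(c)=0$, the function $\tau=\sigma+1_{\{c\}}$ belongs to $\Sigma$. By (6.1), for every natural number $k$,
$$\Phi_\tau(c-1/k,t)=\Phi_\sigma(c-1/k,t+k)=(ST)^k\Phi_\sigma(c-1/k,t).$$
Applying $f$ and letting $k\to\infty$, we obtain
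$$f(\Phi_\tau(c,t))=f(\Phi_\sigma(c,t)).$$
Hence, for small $\eta>0$, the point $y=\Phi_\tau(c+\eta,t)$ satisfies $f(y)<\inf_Kf+\delta$ and $h_c(y)=\eta$. Lemma 2.1 with $\phi=\min\{1,h_c/\eta\}$ shows that $\mathcal E_K$ is porous. Theorem 6.1 is proved. □

The dimension in Theorem 6.1 is the least possible.

**Proposition 6.3.** *For any continuous involutions $S,T$ of $R^1$, the functions in $\mathcal M_c(S,T)$ which do not attain their infimum form a porous set.*

*Proof.* The homeomorphism $C=(ST)^2$ is increasing, and its fixed point set $F$ is closed and invariant. If $F$ is empty, every orbit meets the segment with endpoints $0$ and $C(0)$. Then every $f\in\mathcal M_c(S,T)$ attains its infimum.

Let $F\ne\emptyset$. Each component of $R^1\setminus F$ is preserved by $C$. It has a finite endpoint, to which all its points converge under iteration of $C$ or of $C^{-1}$. Hence every $f\in\mathcal M_c(S,T)$ is constant on each component. If $F\setminus[-R,R]$ is countable for some $R$, then $f$ takes countably many values on each of the two outer rays. It is therefore constant on each of them and again attains its infimum.

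In the remaining case, $F$ meets every ray in an uncountable set. Indeed, this holds for all rays in at least one direction. Either $S=T=I$ and $F=R^1$, or one of $S,T$ is decreasing and exchanges the two directions.

Given $f$ and $\delta$, choose $y$ with $f(y)\le\inf(f)+\delta$. Choose nonatomic probability measures $m_-$ and $m_+$ with compact supports in $F\cap(-\infty,y)$ and $F\cap(y,\infty)$, respectively. The function
$$\psi(x)=m_-((-\infty,x])-m_+((-\infty,x])$$
is continuous, has compact support, takes values in $[0,1]$, and satisfies $\psi(y)=1$ and $\psi\circ C=\psi$. There are at most four distinct functions $\psi\circ\gamma$, $\gamma\in G$. Their maximum $\phi$ is a bump with compact support.

Put $K=\{\phi=0\}$. Any continuous $g$ with $g(y)<\inf_Kg$ attains its infimum on the support of $\phi$. Lemma 2.1 now applies, and Proposition 6.3 is proved. □
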